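# A Sharp Restricted Isometry Threshold for the Reweighted Trace Heuristic

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reweighted trace (log-det) heuristic refines nuclear norm minimization for low-rank recovery. Mohan and Fazel bounded its error for positive semidefinite matrices, assuming that $\delta_{3r}<2\sqrt5-4$ and that all nonzero singular values lie well above the noise. We determine the sharp restricted isometry threshold of the heuristic. It is the nuclear norm threshold with the rank replaced by a smaller quantity that depends on the spectrum. For example, if at most $\alpha r$ singular values lie within a large constant factor of each other, the threshold for $\delta_{2r}$ is $(\sqrt2+\sqrt\alpha)/(\sqrt2+2\sqrt\alpha)$. This rises from the sharp nuclear norm bound $1/\sqrt2$ at $\alpha=1$ to the identifiability limit $1$ as $\alpha\to0$. Below the threshold the error decreases geometrically to the noise level, with no assumption on the smallest singular value. Above it, there are instances on which every choice of the regularization parameters fails. We also find the exact noise amplification of the heuristic at high signal-to-noise ratio.**

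## I. Introduction

Suppose a matrix $X_0\in\mathbb R^{m\times n}$ is observed through $b=\mathcal A(X_0)+e$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear and $\|e\|_2\le\epsilon$. Let $\mathcal C$ be a closed convex set known to contain $X_0$, such as the whole space or the positive semidefinite (PSD) cone. A natural estimate of $X_0$ solves

$$\begin{array}{ll}\text{minimize}&\operatorname{rank}(X)\\ \text{subject to}&X\in\mathcal C,\ \|\mathcal A(X)-b\|_2\le\epsilon.\end{array}\tag{1}$$

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $X_0$ and $X_{0,r}$ for its best rank-$r$ approximation.

The *Nuclear Norm Heuristic* (NNH) [13] relaxes (1) to

$$\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&X\in\mathcal C,\ \|\mathcal A(X)-b\|_2\le\epsilon.\end{array}\tag{2}$$

Its threshold under the *Restricted Isometry Property* (RIP) is known. Cai and Zhang [2] proved that $\delta_{tr}<\sqrt{1-1/t}$ is sufficient and sharp for $t\ge4/3$. Equivalently, for maps with $\delta_s\le\delta$ and $\delta\ge1/2$, the sharp condition is

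$$r<(1-\delta^2)s.\tag{3}$$

The range $t<4/3$ was settled in [17], and the same thresholds govern the matrix LASSO [18].

The *Reweighted Trace Heuristic* (RTH) [5] starts from the solution of (2) and repeatedly reweights the objective. Building on Needell's work for vectors [10], Mohan and Fazel [9, Theorem III.1] showed that reweighting reduces their error bound. They assume that $X_0$ is PSD of rank $r$, that $\delta_{3r}<2\sqrt5-4\approx0.472$, and that $\sigma_r$ exceeds three times the NNH error bound. Bi, Pan and Sun [1] treated related iterations for rectangular matrices under a restricted eigenvalue condition. In both papers the hypotheses already guarantee that the NNH succeeds. Some obstacle to going further is expected, since Davies and Gribonval [3] showed that reweighted $\ell_1$ minimization can fail just above the $\ell_1$ threshold.

In this paper we determine how far past (3) the RTH can go. Call a run of $\ell$ comparable singular values a cluster, and suppose $j$ singular values precede it. We show that the sharp condition for the RTH is (3) with $r$ replaced by the largest value of

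$$\ell+4\delta(1-\delta)j$$

over all clusters. Thus singular values on a larger scale count only with weight $4\delta(1-\delta)\le1$. The guarantee covers noise, approximately low-rank matrices, rectangular matrices and any $\mathcal C$. As a second contribution, we show that one more iteration brings the error to $(1+o(1))\,2\epsilon/\sqrt{1-\delta_{2r}}$ at high signal-to-noise ratio, and that this constant is attained.

The idea that reweighting benefits from decaying magnitudes is known for vectors. See Wang and Yin [16] and, for Gaussian measurements, Khajehnejad et al. [6]. To our knowledge, no earlier RIP guarantee for the RTH goes beyond (3).

Section II proves the RIP inequality that drives the analysis. Section III applies it to the RTH and gives the matching counterexamples. Section IV compares the thresholds numerically and lists open questions.

## II. An RIP Inequality for the Recovery Error

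We start with two definitions. Singular values with index above $\min(m,n)$ are taken to be zero.

**Definition II.1.** *The restricted isometry constant $\delta_s$ of $\mathcal A$ is the least $\delta\geq 0$ such that*

$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le s.\tag{4}$$

**Definition II.2.** *For integers $j,\ell\ge0$, the excess of a matrix $H$ is*

$$\Delta_{j,\ell}(H)=\sum_{i>2j+\ell}\sigma_i(H)-\sum_{i\le\ell}\sigma_i(H).$$

For a rank-$r$ target, the error of the NNH satisfies $\Delta_{0,r}\le0$. We will see that the error of the RTH has small $\Delta_{j,\ell}$ once $j$ singular directions have been found and $\ell$ more are being resolved. The next theorem turns this into an error bound.

**Theorem II.3.** *Let $s\ge2$, $\frac12\le\delta<1$, $\delta_s\le\delta$ and $\beta>0$. Suppose the integers $j,\ell\ge0$ satisfy*

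$$\ell+4\delta(1-\delta)j\le(1-\delta^2-\beta)s.\tag{5}$$

*Then every matrix $H$ obeys*

$$\beta\|H\|_F\le12\|\mathcal A(H)\|_2+\frac{3}{2\sqrt s}\max\{\Delta_{j,\ell}(H),0\}.\tag{6}$$

The proof uses pivotal sampling [4], also called dependent rounding [14], run in two phases. An entry is *fractional* if it lies in $(0,1)$.

**Lemma II.4.** *Let $y\in[0,1]^d$ satisfy $\sum_iy_i\le s$ for an integer $s$, and let $J\subseteq\{1,\dots,d\}$. There are random vectors $y'\in[0,1]^d$ and $y''\in\{0,1\}^d$ such that:*

*(a) $y'$ equals $y$ outside $J$, has the same sum as $y$, and has at most one fractional entry in $J$;*

*(b) $y''$ has at most $s$ ones and agrees with $y'$ wherever $y'$ is $0$ or $1$;*

*(c) $\mathbb Ey'=y$ and $\mathbb E[y''\mid y']=y'$;*

*(d) $\mathbb Ef(y'-y)\ge0$ and $\mathbb Ef(y''-y)\ge0$ for every quadratic form $f$ that is nonnegative on $2$-sparse vectors.*

*Proof:* Given two fractional coordinates $i,i'$, the line through the current vector in direction $e_i-e_{i'}$ meets $[0,1]^d$ in a segment. Jump to one of its endpoints, with probabilities that preserve the mean. This keeps the sum and reduces the number of fractional entries.

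Apply such steps inside $J$ as long as possible, and call the result $y'$. Then apply them to arbitrary pairs. If one fractional entry remains, round it to $0$ or $1$, preserving its mean. The result $y''$ has at most $\lceil\sum_i y_i\rceil\le s$ ones.

The process is a martingale with $2$-sparse increments, which gives (c). Distinct increments are orthogonal in expectation for every bilinear form, which gives (d). ■

*Theorem II.3 proof:* As in [12], we pass to vectors. Let $H=\sum_ih_iu_iv_i^T$ be an SVD with $h_1\ge h_2\ge\cdots\geq 0$, and put $Ax=\mathcal A(\sum_ix_iu_iv_i^T)$. Padding $h$ with zeros and replacing $A$ by $A\oplus I$, we may assume there are at least $2j+\ell$ coordinates. Define

$$q(x)=\|x\|_2^2-\frac{\|Ax\|_2^2}{1+\delta},\qquad\rho=\frac{2\delta}{1+\delta}.$$

Then (4) gives

$$0\le q(x)\le\rho\|x\|_2^2\quad\text{for all $s$-sparse }x.\tag{7}$$

We will apply the two sides of (7) to two random sparse vectors whose fluctuations cancel.

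By (5), $\beta\le1-\delta^2\le\frac34$ and $j\le\frac{1+\delta}{4\delta}s\le\frac34s$. Set

$$\theta=\rho+\beta/4,\qquad\nu=s-\ell-2\theta j.$$

Since $1-\rho=(1-\delta^2)/(1+\delta)^2\ge\beta/4$, we have $\frac23\le\theta\le1$. Using $2\rho(1-\delta^2)=4\delta(1-\delta)$ and (5),

$$(1-\delta^2)\nu\ \ge\ \delta^2\ell+\beta s-\tfrac12(1-\delta^2)\beta j\ \ge\ \delta^2\ell+\tfrac23\beta s.\tag{8}$$

In particular $\nu>0$. Fix any $g>\max\{\Delta_{j,\ell}(H),0\}$, and put $L=\sum_{i\le\ell}h_i+g$ and $\lambda=L/\nu$. Then $\sum_{i>2j+\ell}h_i\le L$. Split the coordinates into

$$J=\{\ell+1,\dots,\ell+2j\},\qquad K=\{i>\ell+2j:\ h_i\le\lambda\},\qquad I=(J\cup K)^c,$$

and write $h=h_I+h_J+h_K$. Define a vector $y$ and a diagonal matrix $D$ by

$$(y_i,D_{ii})=\begin{cases}(1,\ h_i)&i\in I,\\(\theta,\ \rho h_i/\theta)&i\in J,\\(h_i/\lambda,\ \rho\lambda/2)&i\in K.\end{cases}$$

Since $y_i\le h_i/\lambda$ for all $i>\ell+2j$, we have $\sum_iy_i\le\ell+2\theta j+L/\lambda=s$. Take $y',y''$ from Lemma II.4 and set

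$$\bar z=Dy=h_I+\rho h_J+\tfrac\rho2h_K,\qquad z=Dy'',$$

$$\bar\xi=(1-\rho)h_I-\tfrac\rho2h_K,\qquad\xi=\bar\xi-D(y''-y').$$

The vector $z$ is $s$-sparse, and we claim that $\xi$ is too. On $K$ we have $\xi=-z$, and on $I$ we have $y''=1$. So outside $J$ the support of $\xi$ lies in that of $y''$. This proves the claim if $j=0$. If $j\ge1$, then $\xi$ has at most one nonzero entry in $J$. Also $\sum_{i\in J}y_i'=2\theta j>1$, so $y'$, and hence $y''$, has a one in $J$. The claim follows.

By Lemma II.4(c),

$$\mathbb Eq(z)=q(\bar z)+\mathbb Eq(D(y'-y))+\mathbb Eq(D(y''-y')),$$

$$\mathbb Eq(\xi)=q(\bar\xi)+\mathbb Eq(D(y''-y')).$$

Subtracting, and using (7) and Lemma II.4(d), we get

$$q(\bar z)-q(\bar\xi)\le\rho\,\mathbb E\|z\|_2^2\le\rho\Big(\|h_I\|_2^2+\frac{\rho^2}{\theta}\|h_J\|_2^2+\frac{\rho^2}4\lambda L\Big).$$

The left side is the bilinear form of $q$ evaluated at $\bar z-\bar\xi=\rho h$ and $\bar z+\bar\xi=\frac2{1+\delta}(h_I+\delta h_J)$. Multiplying by $(1+\delta)^2/\rho$ and rearranging gives

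$$2\langle A(h_I+\delta h_J),Ah\rangle\ge(1-\delta^2)\|h_I\|_2^2+2\delta(1+\delta)\Big(1-\frac\rho\theta\Big)\|h_J\|_2^2-\delta^2\lambda L.\tag{9}$$

We next bound $\lambda L$. Let $c_1=1-\delta^2-\beta/3$ and $c_2=\delta^2+\beta/3$, so that $c_1c_2\le\frac14$. From (8) and $\nu+\ell\le s$ we have $c_1\nu\ge c_2\ell+\beta s/3$. By Cauchy–Schwarz,

$$L^2\le\big(\sqrt\ell\,\|h_I\|_2+g\big)^2\le\Big(c_2\ell+\frac{\beta s}3\Big)\Big(\frac{\|h_I\|_2^2}{c_2}+\frac{3g^2}{\beta s}\Big).$$

Therefore

$$c_2\lambda L\le c_1\|h_I\|_2^2+\frac{3g^2}{4\beta s}.\tag{10}$$

The coefficient of $\|h_J\|_2^2$ in (9) is at least $3\beta/8$, and $\|h_K\|_2^2\le\lambda L$. With (10), the right side of (9) is thus at least $\frac\beta3\|h\|_2^2-\frac{3g^2}{4\beta s}$.

For the left side, $y_i\ge\frac23$ on $I\cup J$, so $|I\cup J|\le2s$. Splitting into two $s$-sparse pieces gives $\|A(h_I+\delta h_J)\|_2\le\sqrt{2(1+\delta)}\,\|h\|_2\le2\|h\|_2$. Hence

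$$(\beta\|h\|_2)^2\le12\,(\beta\|h\|_2)\|Ah\|_2+\frac{9g^2}{4s}.$$

Solving this inequality and letting $g$ decrease to $\max\{\Delta_{j,\ell}(H),0\}$ proves (6). ■

For $j=0$, the comparison of $z$ with $\xi$ is a form of the argument of Cai and Zhang [2]. The new step concerns the $2j$ coordinates in $J$. Each is sampled with probability only about $\rho$, which produces the weight $4\delta(1-\delta)$ in (5). Error sets with such unpenalized coordinates also arise in recovery with partially known support [15], [16].

We also need a variant of Oliveira's transfer principle [11], which gives better constants when the tail is small.

**Lemma II.5.** *If $s\ge2$ and $\delta_s\le\delta<1$, then every $H$ satisfies*

$$\|\mathcal A(H)\|_2^2\ge(1+\delta)\|H\|_F^2-2\delta\Big(\|H\|_F+\frac1{\sqrt s}\sum_{i>s}\sigma_i(H)\Big)^2.\tag{11}$$

*Proof:* We may assume $\operatorname{rank}H>s$. Define $h,q,\rho$ as above. Choose $\lambda>0$ so that the numbers $y_i=\min(1,h_i/\lambda)$ sum to $s$. Let $w_i=\max(h_i,\lambda)$ and $D=\operatorname{diag}(w)$, so that $Dy=h$. Lemma II.4 and (7) give $q(h)\le\mathbb Eq(Dy'')\le\rho S^2$, where

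$$S^2=\sum_iy_iw_i^2=\sum_{i\le s}w_i^2=\langle w,h\rangle.$$

For $i>s$ we have $w_i=\lambda\le S/\sqrt s$. So $S^2\le S\|h\|_2+\frac S{\sqrt s}\sum_{i>s}h_i$, and (11) follows. ■

## III. Sharp RIP Result for the Reweighted Trace Heuristic

For $\gamma>0$, let $\Phi_\gamma(X)$ be obtained from $X$ by replacing each singular value $x$ with $x/(x+\gamma)$. Let $X^1$ solve (2), and for $k\ge1$ let

$$X^{k+1}\in\operatorname{argmin}\big\{\|X\|_*-\langle\Phi_{\gamma^{k+1}}(X^k),X\rangle:\ X\in\mathcal C,\ \|\mathcal A(X)-b\|_2\le\epsilon\big\}.\tag{12}$$

The objective is coercive, so a minimizer exists, and any minimizer may be chosen. When $\mathcal C$ is the PSD cone, the objective equals $\gamma^{k+1}\operatorname{Tr}(X^k+\gamma^{k+1}I)^{-1}X$, so (12) is exactly the RTH of [5], [9]. For other $\mathcal C$, it is the semi-norm iteration of [7], [1] with log-det weights.

Fix $\delta\in[\frac12,1)$ and $1\le r\le\operatorname{rank}X_0$. For $Q\ge1$, define the *cluster rank*

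$$R_Q=\max\big\{\ell+4\delta(1-\delta)j:\ j\ge0,\ \ell\ge1,\ j+\ell\le r,\ \sigma_{j+1}\le Q\sigma_{j+\ell}\big\}.\tag{13}$$

The pair $(j,\ell)=(r-1,1)$ is always allowed, so

$$4\delta(1-\delta)r\le R_Q\le r.\tag{14}$$

Our main result is the following.

**Theorem III.1.** *Let $s\ge2$, $\delta_s\le\delta$, $\beta>0$ and $Q=(10/\beta)^3$. Suppose that*

$$R_Q\le(1-\delta^2-\beta)s.\tag{15}$$

*Put*

$$E_*=\frac{12}\beta\Big(8\epsilon+\frac{\|X_0-X_{0,r}\|_*}{\sqrt s}\Big).$$

*Take any positive $E(1)\ge\max\{\|X^1-X_0\|_F,E_*\}$, and run (12) with*

$$\gamma^{k+1}=\frac{6E(k)}{\beta\sqrt s},\qquad E(k)=\max\{2^{1-k}E(1),E_*\}.$$

*Then $\|X^k-X_0\|_F\le E(k)$ for all $k$. If $\epsilon=0$ and $\operatorname{rank}X_0=r$, then $X^{k+1}=X_0$ as soon as $E(k)\le\sqrt s\,\sigma_r$.*

The schedule simply halves $\gamma$ until it reaches a floor. When $\operatorname{rank}X_0=r$, the initial error is at most $\|X^1\|_F+(\|b\|_2+\epsilon)/\sqrt{1-\delta}$, so the schedule can be computed from the data and $s,\delta,\beta$.

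The converse holds for every spectrum. It differs from (15) only in the margin and the value of $Q$.

**Theorem III.2.** *Let $X_0\succeq0$ be $n\times n$ of rank $r$, with $n\ge r/(1-\delta)$. Let $\mathcal C$ be the PSD cone and $\epsilon=0$. If*

$$R_{1/\delta}\ge(1-\delta^2)s+\tfrac12,$$

*then there is a map with $\delta_s\le\delta$ such that $X^k=X^1\ne X_0$ for all $k$, whatever the positive parameters $\gamma^2,\gamma^3,\dots$ are.*

Together these give an exact threshold. Call a rank-$r$ matrix *$(\alpha,Q)$-spread* if $\sigma_{i+\alpha r}<\sigma_i/Q$ for $1\le i\le(1-\alpha)r$. For $\alpha=1$ this is no restriction.

**Corollary III.3.** *Fix $t>4/3$, $0<\alpha\le1$ and $\frac12\le\delta<1$, and consider ranks $r$ for which $tr$ and $\alpha r$ are integers. Let*

$$\delta_*(t,\alpha)=\frac{t-\alpha}{2(1-\alpha)+\sqrt{(t-2)^2+\alpha(3t-4)}}.\tag{16}$$

*(a) If $\delta<\delta_*(t,\alpha)$, there are $\beta$ and $Q$, depending only on $t,\alpha,\delta$, such that Theorem III.1 applies to every map with $\delta_{tr}\le\delta$ and every $(\alpha,Q)$-spread matrix.*

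*(b) If $\delta>\delta_*(t,\alpha)$, then for every $Q$ and all large $r$ there are a map with $\delta_{tr}\le\delta$ and an $(\alpha,Q)$-spread PSD matrix on which the noiseless RTH fails for every schedule.*

The last result sharpens the noise constant. It places no restriction on the shape of the spectrum.

**Theorem III.4.** *Let $\operatorname{rank}X_0=r$, $\mu=\sigma_r$, and $\|X^k-X_0\|_F\le E$ with $E>0$. Set $\gamma^{k+1}=(\mu E/\sqrt r)^{1/2}$ and $\eta=\big(2E/(\sqrt r\mu)\big)^{1/2}$. If $\delta_{2r}(1+4\eta+2\eta^2)<1$, then*

$$\|X^{k+1}-X_0\|_F\le\frac{2\epsilon}{\sqrt{1-\delta_{2r}(1+4\eta+2\eta^2)}}.$$

*For every value of $\delta_{2r}<1$, there are instances with $\mu/\epsilon$ arbitrarily large in which every iterate has error exactly $2\epsilon/\sqrt{1-\delta_{2r}}$.*

The proofs use two matrix inequalities. The first is standard, and the second adapts an argument familiar from null space conditions for the nuclear norm (cf. [12]).

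**Lemma III.5.** *(a) $\|\Phi_\gamma(X)-\Phi_\gamma(Y)\|_F\le\|X-Y\|_F/\gamma$.*

*(b) Partition $H$ into $3\times3$ blocks, with $H_{11}$ of size $j\times j$ and $H_{22}$ of size $\ell\times\ell$. Then $\Delta_{j,\ell}(H)\le\|H_{33}\|_*-\|H_{22}\|_*$.*

*Proof:* (a) If symmetric matrices $S,T$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_l,v_l)$, then

$$\|f(S)-f(T)\|_F^2=\sum_{i,l}(f(a_i)-f(b_l))^2\langle u_i,v_l\rangle^2.$$

Apply this to $\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$ and $\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}$ with the odd, $(1/\gamma)$-Lipschitz function $f(x)=x/(|x|+\gamma)$.

(b) Let $H'$ be $H$ without its first $j$ rows and columns. Interlacing gives $\sigma_{i+2j}(H)\le\sigma_i(H')\le\sigma_i(H)$, so $\Delta_{j,\ell}(H)\le\Delta_{0,\ell}(H')$. After orthogonal changes of basis, $H_{22}$ is diagonal and nonnegative. Let $P=cI_\ell\oplus0$ with $c$ large. Mirsky's inequality $\|X-Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$ [8] gives

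$$\|P-H'\|_*\ge c\ell+\Delta_{0,\ell}(H').$$

On the other hand, with $S=cI-H_{22}\succ0$,

$$P-H'=\begin{bmatrix}S^{1/2}\\-H_{32}S^{-1/2}\end{bmatrix}\begin{bmatrix}S^{1/2}&-S^{-1/2}H_{23}\end{bmatrix}-\begin{bmatrix}0&0\\0&H_{33}+H_{32}S^{-1}H_{23}\end{bmatrix}.$$

Since $\|FG\|_*\le\frac12(\|F\|_F^2+\|G\|_F^2)$, we get $\|P-H'\|_*\le c\ell-\|H_{22}\|_*+\|H_{33}\|_*+O(1/c)$. Let $c\to\infty$. ■

*Theorem III.1 proof:* Part 1 bounds the excess of the new error for any $j$ and $\ell$. Part 2 chooses $j$ and $\ell$ according to the current $\gamma$ and completes the induction.

**Part 1.** Suppose $\|X^k-X_0\|_F\le E$. Write $\gamma=\gamma^{k+1}$, $H=X^{k+1}-X_0$ and $\phi_i=\sigma_i/(\sigma_i+\gamma)$. Since $X_0$ is feasible, $\|\mathcal A(H)\|_2\le2\epsilon$. Optimality of $X^{k+1}$ and Lemma III.5(a) give

$$\|X_0+H\|_*-\|X_0\|_*\le\langle\Phi_\gamma(X^k),H\rangle\le\langle\Phi_\gamma(X_0),H\rangle+\frac E\gamma\|H\|_F.$$

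Fix $j,\ell\ge0$ with $j+\ell\le r$, and let $\tau=\sum_{i>j+\ell}\sigma_i$. Express $H$ in the singular bases of $X_0$, partition it as in Lemma III.5(b), and denote its diagonal entries by $d_i$. The nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks, so

$$\|X_0+H\|_*\ge\sum_{i\le j+\ell}(\sigma_i+d_i)+\|H_{33}\|_*-\tau.$$

Combining the last two displays,

$$\|H_{33}\|_*\le\sum_{i\le j+\ell}(\phi_i-1)d_i+\sum_{i>j+\ell}\phi_id_i+\frac E\gamma\|H\|_F+2\tau.$$

The terms with $j<i\le j+\ell$ contribute at most $\|H_{22}\|_*$. Cauchy–Schwarz on the remaining terms and Lemma III.5(b) yield

$$\Delta_{j,\ell}(H)\le\omega\|H\|_F+2\tau,\qquad\omega=\frac E\gamma+\Big(\sum_{i\le j}(1-\phi_i)^2+\sum_{i>j+\ell}\phi_i^2\Big)^{1/2}.\tag{17}$$

This part uses no assumption on $\mathcal A$ or $\gamma$.

**Part 2.** Assume the claim for $k$, and take $E=E(k)$ and $\gamma=6E/(\beta\sqrt s)$. Define $j$ and $\ell$ by

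$$j=\#\{i\le r:\sigma_i>8\gamma/\beta\},\qquad j+\ell=\#\{i\le r:\sigma_i>\beta^2\gamma/125\}.$$

If $\ell\ge1$, then $\sigma_{j+1}\le8\gamma/\beta<Q\sigma_{j+\ell}$, so (15) implies (5). If $\ell=0$, then (5) follows from (14) and (15). These two inequalities also give $r\le\frac34s$.

We now bound $\omega$ and $\tau$. We have $1-\phi_i\le\beta/8$ for $i\le j$, and $\phi_i\le\beta/8$ for $j+\ell<i\le r$. Let $T=\|X_0-X_{0,r}\|_*$. Since $E\ge E_*$, we have $\gamma\ge72T/(\beta^2s)$. With $\phi_i^2\le\sigma_i/(4\gamma)$, this gives $\sum_{i>r}\phi_i^2\le\beta^2s/288$. Hence

$$\omega\le\beta\sqrt s\Big(\frac16+\sqrt{\frac1{64}+\frac1{288}}\Big)\le\frac{\beta\sqrt s}3,\qquad\tau\le T+\frac{r\beta^2\gamma}{125}\le T+\frac{\beta\sqrt s\,E}{24}.$$

Theorem II.3 and (17) give $\beta\|H\|_F\le24\epsilon+\frac\beta2\|H\|_F+3\tau/\sqrt s$. Therefore

$$\|H\|_F\le\frac{48\epsilon+6\tau/\sqrt s}\beta\le\frac{E_*}2+\frac E4\le\max\{E_*,E/2\}=E(k+1).\tag{18}$$

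This completes the induction.

Finally, suppose $\epsilon=T=0$ and $E\le\sqrt s\,\sigma_r$. Then $\beta^2\gamma/125<\sigma_r$, so $j+\ell=r$ and $\tau=0$. The first inequality in (18) gives $H=0$. ■

*Theorem III.2 proof:* Following [3] and [2], we use a map with a one-dimensional null space. Its null direction will slightly rotate the large eigenvectors of $X_0$ and move mass out of one cluster.

Let $(j,\ell)$ attain $R_{1/\delta}$, and scale $X_0$ so that $\sigma_{j+\ell}=1$. Put $a=(1-\delta)/\delta\le1$. Then $1\le\sigma_i\le1+a$ for $j<i\le j+\ell$. Let $N=\lceil\ell/a\rceil-1$, so that $\ell-a\le Na<\ell$.

Write $X_0=\sum_{i\le r}\sigma_iu_iu_i^T$. Since $j+N\le r/a\le n-r$, the kernel of $X_0$ contains orthonormal vectors $w_1,\dots,w_{j+N}$. For $i\le j$, set $v_i=\sqrt{1-a^2/\sigma_i^2}\,u_i+(a/\sigma_i)w_i$. Define

$$Z=\sum_{i\le j}\sigma_i(v_iv_i^T-u_iu_i^T)-\sum_{i=j+1}^{j+\ell}u_iu_i^T+a\sum_{i=j+1}^{j+N}w_iw_i^T,\tag{19}$$

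$$\mathcal A(X)=\sqrt{1+\delta}\;\operatorname{vec}\Big(X-\frac{\langle X,Z\rangle}{\|Z\|_F^2}Z\Big).$$

We first check the RIP. Each term in the first sum of (19) has nonzero eigenvalues $\pm a$. So $Z$ has $\ell$ singular values equal to $1$ and $2j+N$ equal to $a$. Thus

$$\sum_{i\le s}\sigma_i(Z)^2\le\ell(1-a^2)+sa^2,\qquad\|Z\|_F^2\ge\ell+2ja^2+a(\ell-a).$$

With $\rho=\frac{2\delta}{1+\delta}=\frac2{2+a}$, these give

$$\rho\|Z\|_F^2-\sum_{i\le s}\sigma_i(Z)^2\ge\frac{a(1+a)^2}{2+a}\Big(\ell+4\delta(1-\delta)j-(1-\delta^2)s-2\delta(1-\delta)\Big)\ge0,$$

because $2\delta(1-\delta)\le\frac12$. By von Neumann's trace inequality, $\langle X,Z\rangle^2\le\rho\|X\|_F^2\|Z\|_F^2$ whenever $\operatorname{rank}X\le s$. Hence $\delta_s\le\delta$.

Next we follow the iterates. Every feasible matrix has the form $X_0+cZ$, and $c\le1$ because $u_{j+\ell}^T(X_0+cZ)u_{j+\ell}=1-c$. The matrix $\hat X=X_0+Z$ is PSD. It is therefore the unique feasible minimizer of $\operatorname{Tr}PX$ whenever $\operatorname{Tr}PZ<0$. Since $\operatorname{Tr}Z=Na-\ell<0$, we get $X^1=\hat X$.

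Now let $P=(\hat X+\gamma I)^{-1}$ with any $\gamma>0$. For $i\le j$, the eigenvalues of $P$ on $\operatorname{span}(u_i,w_i)$ are $1/(\sigma_i+\gamma)$, with eigenvector $v_i$, and $1/\gamma$. So $v_i^TPv_i\le u_i^TPu_i$, and

$$\operatorname{Tr}PZ\le-\sum_{i=j+1}^{j+\ell}\frac1{\sigma_i-1+\gamma}+\frac{Na}{a+\gamma}\le\frac{Na-\ell}{a+\gamma}<0.$$

Thus every iterate equals $\hat X$. ■

*Corollary III.3 proof:* Let $f(\delta)=t(1-\delta^2)-\alpha-4\delta(1-\delta)(1-\alpha)$. This polynomial has degree at most two, and $f(\frac12)>0>f(1)$. It has exactly one root in $(\frac12,1)$, namely (16).

In an $(\alpha,Q)$-spread matrix, every pair allowed in (13) has $\ell\le\alpha r$. So, with $s=tr$,

$$R_Q\le\alpha r+4\delta(1-\delta)(1-\alpha)r=(1-\delta^2)s-f(\delta)r.$$

This proves (a) with $\beta=f(\delta)/t$.

For (b), group the indices into blocks of length $\alpha r$, starting from the last index. Take a spectrum that is constant on blocks, with ratio $2Q$ between neighboring blocks. It is $(\alpha,Q)$-spread, and its last block shows that $R_{1/\delta}\ge(1-\delta^2)s+|f(\delta)|r$. Theorem III.2 applies for large $r$. ■

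*Theorem III.4 proof:* Use (17) with $j=r$ and $\ell=0$. Then $\tau=0$ and $\omega\le E/\gamma+\sqrt r\gamma/\mu=\eta\sqrt{2r}$. So $\sum_{i>2r}\sigma_i(H)\le\eta\sqrt{2r}\,\|H\|_F$. Lemma II.5 with $s=2r$ gives

$$4\epsilon^2\ge\big(1+\delta_{2r}-2\delta_{2r}(1+\eta)^2\big)\|H\|_F^2,$$

which is the stated bound.

For equality, let $\mathcal C$ be the PSD cone, $\Pi=I_r\oplus0$ and $X_0=\mu\Pi$. Take $\mathcal A=\sqrt{1-\delta}\,\operatorname{vec}$ with any $\delta\in[0,1)$, so that $\delta_{2r}=\delta$, and $e=-\epsilon\operatorname{vec}(\Pi)/\sqrt r$. Put $\epsilon'=\epsilon/\sqrt{1-\delta}$ and assume $\mu\ge2\epsilon'/\sqrt r$. The feasible set is the PSD part of the ball of radius $\epsilon'$ about $(\mu-\epsilon'/\sqrt r)\Pi$. On this set, $(\mu-2\epsilon'/\sqrt r)\Pi$ uniquely minimizes $\operatorname{Tr}\Pi X$, and it also minimizes $\operatorname{Tr}(I-\Pi)X$. By induction, each objective is a positive combination of these two. So every iterate equals this matrix and has error $2\epsilon'$. ■

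We now compare with earlier guarantees. Since $R_Q\le r$, Theorem III.1 covers every matrix of rank $r$ when $\delta_{3r}<\sqrt{2/3}\approx0.816$. The condition in [9] is $\delta_{3r}<0.472$, together with a lower bound on $\sigma_r$. For spread spectra, the threshold (16) exceeds the sharp NNH threshold of [2] whenever $\alpha<1$.

Theorem III.4 can be applied with $E=E_*=96\epsilon/\beta$. It needs $\mu$ to be only of order $E/\sqrt r$, whereas [9, Theorem III.1] and [1, Theorem 4.1] need $\mu$ to exceed a multiple of the full Frobenius error bound. It also lowers the limiting noise constant from $2\sqrt{1+\delta_{3r}}/(1-\delta_{3r})$ in [9] to the exact value $2/\sqrt{1-\delta_{2r}}$.

## IV. Discussion and Future Work

We have shown that the RIP threshold of the RTH is governed by the cluster rank. Table I lists some values of (16).

| | $\alpha=1$ (also the NNH threshold) | $\alpha=1/2$ | $\alpha=1/8$ | $\alpha=1/32$ | $\alpha\to0$ |
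|---|---|---|---|---|---|
| $\delta_{3r/2}$ | 0.577 | 0.586 | 0.595 | 0.599 | 0.6 |
| $\delta_{2r}$ | 0.707 | 0.750 | 0.833 | 0.900 | 1 |
| $\delta_{3r}$ | 0.816 | 0.871 | 0.950 | 0.985 | 1 |

TABLE I. Sharp RIP thresholds $\delta_*(t,\alpha)$ of the reweighted trace heuristic.

Both ends of the table can be interpreted through the construction (19).

First, the NNH gains nothing from a spread spectrum. Suppose $r\ge(1-\delta^2)s+\frac12$, and take $j=0$ and $\ell=r$. The verification of the RIP and the inequality $\|\hat X\|_*<\|X_0\|_*$ then hold for every spectrum. So for $\delta_*(t,1)<\delta<\delta_*(t,\alpha)$ and large $r$, there are instances on which the NNH fails and the RTH, started from that wrong answer, recovers $X_0$ exactly.

Second, no method can improve the last column. For $t<2$ the limit is $t/(4-t)$, at which $\rho=t/2$. Take $j=r$, $\ell=N=0$ and any $0<a\le\sigma_r$. Then $Z$ has $2r$ equal singular values, so $\delta_{tr}\le t/(4-t)$. Yet $X_0$ and $X_0+Z$ are distinct PSD matrices with the same spectrum and the same measurements. For $t\ge2$ the same example has $\delta_{tr}=1$.

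The gain over the NNH in Theorem III.1 requires a large dynamic range. The factor $Q=(10/\beta)^3$ is independent of the rank and the dimensions, but we have not optimized it. Theorem III.2 shows that some spread is necessary, and it remains open to find the exact threshold for a fixed moderate $Q$. For rectangular matrices we analyzed the iteration (12). It would be interesting to know whether the two-sided reweighting of [5] has the same threshold.
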